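# GroupLiNGAM without the model: near-submodularity and polynomial-time search for arbitrary distributions

Claude

*Autonomous unpublished manuscript*

> **Abstract:** GroupLiNGAM orders groups of variables by searching all subsets $S$ for the smallest mutual information $I(S)$ between $x_S$ and the regression residuals of the other variables. We show that this score has a discrete structure even when no causal model holds. It satisfies $I(S)+I(T)\ge(1-\rho)\{I(S\cap T)+I(S\cup T)\}$, where $\rho$ is a partial canonical correlation, and the constant is sharp. It can also be divided into shares of single variables that are monotone in $S$. For $p$ variables whose covariance has condition number $\kappa$, the shares give an algorithm that examines $O(p^2)$ subsets. It minimizes $I$ within a factor $\kappa p/2$, and finds a causal order whose Kullback–Leibler misfit is within a factor $\kappa p^2/2$ of the best. A similar guarantee holds for unknown groups. With a kernel estimate of mutual information, it runs in polynomial time on every dataset. In contrast, the original exhaustive recursion can miss the best order by a factor $2^{\Omega(p)}$ with $\kappa<14$, and minimizing $I$ within a factor $c\sqrt\kappa$ is NP-hard.

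## 1. Introduction

In a linear acyclic model with independent non-Gaussian influences (LiNGAM), the causal order is determined by the observational distribution [19]. It can be found by repeatedly selecting a variable that is independent of its regression residuals [20]. Kawahara, Bollen, Shimizu and Washio [11] extended this principle to sets of variables, so that confounding is allowed inside groups that are not known in advance. Their GroupLiNGAM algorithm selects the subset that is least dependent on its residuals, and recurses on both parts.

They left two issues open. The search takes exponential time, and they asked for a discrete structure that would speed it up. They also expected that splitting into sets accumulates no more error than removing one variable at a time. Both issues concern scores that are small but not zero. This is the situation with any finite sample, and with any population for which the model is only an approximation.

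The later guarantees that we know of assume that a model holds. Entner and Hoyer [6] order groups that are given. Madaleno, Pereira and Markham [14] find the groups in polynomial time when they arise from feedback and all influences are independent. Wang and Bhattacharyya [24] find chain components by submodular minimization under conditions on the noise covariances. Suzuki and Yang [22, 23] drop the model and seek the order whose residuals are least dependent, but their shortest-path search is exponential in the worst case. Dependent influences are known to mislead the standard LiNGAM methods [15]. For tree models, the Chow–Liu algorithm [4] finds the best fit to any distribution. We know of no earlier counterpart for LiNGAM or GroupLiNGAM, even an approximate one.

In this paper, we give such a counterpart and address both issues of [11]. We assume neither linearity, independence, non-Gaussianity nor faithfulness.

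* The score is submodular up to a sharp factor that does not depend on the dimension (Theorem 3).
* A search over $O(p^2)$ subsets finds a split, a grouping and an order that are within polynomial factors of the best (Theorem 7). It takes polynomial time on any dataset (Theorem 8).
* Errors can accumulate exponentially in the original algorithm, even on data where removing one variable at a time does exponentially better (Theorem 12). A polynomial dependence on the condition number is unavoidable unless $\mathrm P=\mathrm{NP}$ (Theorem 13).

Our analytic tools are de Bruijn's identity [1, 21] and the behavior of Fisher information under projections, used as in entropic proofs of Brascamp–Lieb inequalities [3]. Matrix-valued entropies appear in [18]. Kong et al. [12] divide mutual information among pixels through the relation between information and denoising error [8]. Laws that split *exactly* along several subspaces are characterized in [5]. The step that we add is the monotonicity in Lemma 2(c), which holds for subspaces at arbitrary angles. It yields what the cost-sharing literature calls cross-monotonic shares [16]. Our greedy rules are modeled on those of Queyranne [17] and Lawler [13].

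Sect. 2 defines the objectives. Sect. 3 derives the structure of the score and the algorithm. Sect. 4 treats computation for large graphs. Sect. 5 constructs worst-case datasets, and Sect. 6 concludes.

## 2. GroupLiNGAM model and its misfit

Let $x$ be a centered random vector indexed by $V=\{1,\dots,p\}$, $p\geq2$. We assume only that it has a nonsingular covariance matrix $\Sigma$ and finite differential entropy $h(x)$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma$, and put $\kappa=\Lambda/\lambda$. The objectives below do not depend on the units of the variables, so these may be chosen to make $\kappa$ small.

For $S\subseteq V$, write $\bar S=V\setminus S$, and let $r^{(S)}$ be the least-squares residual of $x_{\bar S}$ on $x_S$. The *score* of [11] is
$$I(S)=MI(x_S;r^{(S)}),\qquad I(\emptyset)=I(V)=0 .$$

Let $K=(K(1),\dots,K(m))$ be an ordered partition of $V$, with initial segments $S_l=K(1)\cup\dots\cup K(l)$. Let $e_l$ be the residual of $x_{K(l)}$ on $x_{S_{l-1}}$. The GroupLiNGAM model with blocks $K$ states that $e_1,\dots,e_m$ are independent, where relations inside a block are absorbed into $e_l$. LiNGAM is the case of singleton blocks.

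The *misfit* $D(K)$ is the Kullback–Leibler divergence from the law of $(e_1,\dots,e_m)$ to the product of its marginals. Equivalently, it is the divergence from the law of $x$ to the model fitted by least squares. Since $I(S_l)=MI(e_1,\dots,e_l;e_{l+1},\dots,e_m)$, the chain rule gives
$$\max_l I(S_l)\ \le\ D(K)=\sum_{l<m}MI(e_l;e_{l+1},\dots,e_m)\ \le\ \sum_{l<m}I(S_l).\tag{1}$$

We work with the whitened vector $y=\Sigma^{-1/2}x$. Let $u_i$ and $v_i$ be the rows of $\Sigma^{1/2}$ and $\Sigma^{-1/2}$. They form dual bases, and $x_i=\langle u_i,y\rangle$. Put
$$L_S=\operatorname{span}\{u_i:i\in S\},\qquad\text{so that}\qquad L_S^\perp=\operatorname{span}\{v_j:j\notin S\}.$$
If $y_L$ denotes the orthogonal projection of $y$ on a subspace $L$, then $I(S)=MI(y_{L_S};y_{L_S^\perp})$.

We call $x^*=\Sigma^{-1}x$ the *mirror* of $x$. It has the same $y$ and $\kappa$, with $u$ and $v$ exchanged. Its score is $I^*(S)=I(\bar S)$, and its misfit for the reverse of $K$ is $D(K)$.

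If $\Sigma$ is diagonal, then $I(S)=MI(x_S;x_{\bar S})$ is submodular and can be minimized exactly [17]. In general the residuals change with $S$, and submodularity fails, as an example in Sect. 5.1 shows.

## 3. Model estimation

### 3.1. Dividing the score among variables

Let $g$ be a standard Gaussian vector independent of $y$, and put $y^t=y+\sqrt t\,g$. We write $A[w]=\langle w,Aw\rangle$ for a symmetric operator $A$.

**Definition 1 (information matrices).** For orthogonal subspaces $L$ and $Z$, define symmetric operators on $L$ by
$$J_t(L|Z)[w]=\frac1t\,\mathbb E\Big[\big(\mathbb E[\langle w,g\rangle\mid y^t_L,\,y_Z]\big)^2\Big],$$
$$G(L|Z)=\frac12\int_0^\infty\Big(J_t(L|Z)-\frac{\mathrm{Id}}{1+t}\Big)dt,\qquad M(L|Z)=G(L|Z)-G(L|0).$$
We abbreviate $M(L)=M(L|L^\perp)$.

The operator $J_t(L|Z)$ is the Fisher information matrix of $y_L^t$ given $y_Z$. Comparison with the best linear predictor of $\langle w,g\rangle$ shows that the integrand is positive semidefinite. The integral form of de Bruijn's identity [1, 21], applied to the conditional laws given $y_Z$, states that
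$$\operatorname{tr}G(L|Z)=\tfrac12\dim L\cdot\log(2\pi e)-h(y_L\mid y_Z).\tag{2}$$
The right side is finite under our assumptions, so all the integrals converge.

**Lemma 2.** *Let $L'\subseteq L$, $Z\perp L$ and $w\in L'$. Then:*

*(a) $M(L|Z)$ is positive semidefinite, with trace $MI(y_L;y_Z)$;*

*(b) $G(L'|Z)[w]\le G(L|Z)[w]$;*

*(c) $M(L)[w]\le M(L')[w]$.*

**Proof.** The second moment of a conditional expectation increases with the conditioning $\sigma$-field. This gives (b) and the first claim of (a). The trace follows from (2).

For (c), let $W=L\ominus L'$ be the orthogonal complement of $L'$ in $L$. Consider
$$\sigma(y^t_{L'})\ \subseteq\ \sigma(y^t_L)\ \subseteq\ \sigma(y^t_L,\,y_{L^\perp})\ \subseteq\ \sigma(y^t_{L'},\,y_{L'^\perp},\,g_W).$$
The vector $g_W$ is independent of $(y,g_{L'})$. It can therefore be dropped from the last $\sigma$-field when predicting $\langle w,g\rangle$. Hence
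$$J_t(L'|0)[w]\le J_t(L|0)[w]\le J_t(L|L^\perp)[w]\le J_t(L'|L'^\perp)[w].$$
The difference of the two inner terms is at most that of the two outer terms. Integrating over $t$ proves (c). ∎

**Theorem 3 (near-submodularity).** *For $S,T\subseteq V$, let $\rho$ be the largest canonical correlation between the residuals of $x_{S\setminus T}$ and of $x_{T\setminus S}$ on $x_{S\cap T}$, with $\rho=0$ if the sets are nested. Then*
$$I(S)+I(T)\ \ge\ (1-\rho)\,\{I(S\cap T)+I(S\cup T)\},$$
*and $1-\rho\ge 2/(\kappa+1)$.*

**Proof.** Put $Z=L_{S\cap T}$, $Z'=L_{S\cup T}^\perp$ and $W=L_{S\cup T}\ominus Z$. Then $W$ is the direct sum of $W_1=L_S\ominus Z$ and $W_2=L_T\ominus Z$. Let $P_1,P_2$ be the orthogonal projections of $W$ on these subspaces, and let $\Delta=P_1+P_2-\mathrm{Id}$.

Concatenate orthonormal bases of $W_1$ and $W_2$. The operator $P_1+P_2$ has the same eigenvalues as their Gram matrix $\begin{pmatrix}\mathrm{Id}&C\\C^T&\mathrm{Id}\end{pmatrix}$, where $\|C\|=\rho$. Thus $\|\Delta\|=\rho$.

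Expand each score as $h(y_L)+h(y_{L^\perp})-h(y)$. By the chain rule, $I(S)+I(T)-I(S\cap T)-I(S\cup T)$ equals
$$\Big\{\sum_{k=1}^2h(y_{W_k}\mid y_Z)-h(y_W\mid y_Z)\Big\}+\Big\{\sum_{k=1}^2h(y_{W\ominus W_k}\mid y_{Z'})-h(y_W\mid y_{Z'})\Big\}.$$
Apply (2) and Lemma 2(b). The dimension terms cancel in each brace. The first brace is at least $-\operatorname{tr}\Delta G(W|Z)$, and the second is at least $\operatorname{tr}\Delta G(W|Z')$. By Lemma 2(a), their sum is at least
$$\operatorname{tr}\Delta M(W|Z')-\operatorname{tr}\Delta M(W|Z)\ \ge\ -\rho\,\{MI(y_W;y_{Z'})+MI(y_W;y_Z)\}.$$
These two mutual informations are at most $I(S\cup T)$ and $I(S\cap T)$, respectively. This proves the inequality.

The joint covariance of the two residuals is a Schur complement of a principal submatrix of $\Sigma$, so its condition number is at most $\kappa$. Wielandt's inequality [10] then gives $\rho\le(\kappa-1)/(\kappa+1)$. ∎

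Sect. 5.1 shows that the constant $1-\rho$ is the best possible for every $\rho$. Repeated use of Theorem 3 would lose a factor at every step. The following quantities avoid this.

**Definition 4 (shares).** For $i\in S$ and $j\notin S$, put
$$a_i(S)=\Lambda^{-1}M(L_S)[u_i],\qquad b_j(S)=\lambda\,M(L_S^\perp)[v_j].$$

**Lemma 5.** *The shares are nonnegative, and*
$$\frac{I(S)}\kappa\le\sum_{i\in S}a_i(S)\le I(S),\qquad \frac{I(S)}\kappa\le\sum_{j\notin S}b_j(S)\le I(S).\tag{3}$$
*If $R\subseteq S$, then*
$$a_i(S)\le a_i(R)\quad(i\in R),\qquad b_j(R)\le b_j(S)\quad(j\notin S).\tag{4}$$

**Proof.** On $L_S$, the operator $\sum_{i\in S}u_iu_i^T$ has the eigenvalues of $\Sigma_S$, which lie in $[\lambda,\Lambda]$. Lemma 2(a) gives the first half of (3), and Lemma 2(c) gives the first half of (4). The second halves are the same statements for the mirror. ∎

**Corollary 6.** *For any number of sets $S_1,\dots,S_q$, both $I(\bigcup_kS_k)$ and $I(\bigcap_kS_k)$ are at most $\kappa\sum_kI(S_k)$.*

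**Proof.** For the union $U$, Lemma 5 gives
$$I(U)\le\kappa\sum_{i\in U}a_i(U)\le\kappa\sum_k\sum_{i\in S_k}a_i(S_k)\le\kappa\sum_kI(S_k).$$
For the intersection, use the mirror. ∎

### 3.2. Share-based algorithm

By (4), a variable with a large share $b_j(R)$ belongs to every superset of $R$ that has a small score. Alg. 1 uses this fact to grow sets. Every share is computed from the original distribution. The algorithm never restarts on residual data.

> **Algorithm 1 (ShareSearch)**
>
> 1. **Chains.** For each $i\in V$, start from $R=\{i\}$. Repeatedly add the $j\notin R$ with the largest $b_j(R)$, until $R=V$.
> 2. **Split.** Collect the proper subsets on these chains. Add the complements of the proper subsets on the chains of the mirror. Return the collected set $\hat S$ with the smallest score.
> 3. **Groups.** Given $\delta\ge0$, let $R_i$ be the first set $R$ on the chain of $i$ with $b_j(R)\le\delta$ for all $j\notin R$. Draw an arc $j\to i$ for every $j\in R_i\setminus\{i\}$. Return the strongly connected components in a topological order $\hat K$.
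> 4. **Order.** Start from $R=\emptyset$. Repeatedly append the $i\notin R$ with the smallest $a_i(R\cup\{i\})$. Return the resulting order $\hat\pi$.

The algorithm evaluates at most $3p^2$ matrices $M(L)$. The same chains serve for all values of $\delta$.

**Theorem 7.** *For every $x$ as in Sect. 2, the following hold.*

*(a) For every nonempty proper subset $S$,*
$$I(\hat S)\le\kappa\,\min(|S|,\,p-|S|)\,I(S).$$

*(b) Every set with score at most $\delta$ is ancestral in the graph of Step 3, and every ancestral set has score at most $\kappa^2p^2\delta$. In particular, $D(\hat K)\le\kappa^2p^3\delta$, and the partition into the blocks of $\hat K$ refines that of every $K$ with $D(K)\le\delta$.*

*(c) For every order $\pi$ of the variables,*
$$D(\hat\pi)\le\kappa\binom p2D(\pi).$$

**Proof.** (a) Take $i\in S$. Let $R$ be the last set on the chain of $i$ that is contained in $S$, and let $j\notin S$ be the variable added next. For each of the at most $|S|-1$ variables $k\in S\setminus R$,
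$$b_k(R)\le b_j(R)\le b_j(S)\le I(S).$$
Also $\sum_{k\notin S}b_k(R)\le\sum_{k\notin S}b_k(S)\le I(S)$. By (3), $I(R)\le\kappa|S|I(S)$. The same argument for the mirror and $\bar S$ gives the factor $\kappa(p-|S|)$.

(b) Let $I(S)\le\delta$ and $i\in S$. If $R\subseteq S$ and $j\notin S$, then $b_j(R)\le b_j(S)\le\delta$. Every variable added on the way to $R_i$ has a share above $\delta$. By induction, $R_i\subseteq S$. Hence $S$ is ancestral, and so it is a union of components.

Conversely, (3) gives $I(R_i)\le\kappa p\delta$. An ancestral set $U$ equals $\bigcup_{i\in U}R_i$, so Corollary 6 gives $I(U)\le\kappa^2p^2\delta$. The remaining claims follow from (1).

(c) At any stage of Step 4, let $j$ be the first variable in $\pi$ that is outside $R$. Let $S$ be the initial segment of $\pi$ that ends at $j$. Then $S\subseteq R\cup\{j\}$, and so
$$a_j(R\cup\{j\})\le a_j(S)\le I(S)\le D(\pi).$$
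Thus every variable has share at most $D(\pi)$ when it is appended. By (4), its share never increases afterwards. The initial segment of $\hat\pi$ of size $k$ therefore has score at most $\kappa kD(\pi)$. Sum over $k<p$ and use (1). ∎

Some dependence on $p$ is necessary in (b). Take $p/2$ independent pairs, each consisting of two uncorrelated variables with mutual information $\delta$. Every singleton has score $\delta$, but the partition into singletons has misfit $p\delta/2$.

## 4. Approach for large graphs

### 4.1. Computation from data

Since Theorem 7 needs no model, it applies to a density estimate as well as to a population. Take $n$ centered data points with nonsingular sample covariance $\hat\Sigma$, and a bandwidth $\sigma>0$. The *smoothed dataset* is the law of a uniformly chosen data point plus independent $N(0,\sigma^2\hat\Sigma)$ noise. Its scores are kernel estimates of mutual information, and its regression coefficients are those of the sample.

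At the population level, noise of this shape does not change which sets have score zero. It is independent across every split $L_S\oplus L_S^\perp$, and its characteristic function never vanishes.

**Theorem 8.** *For every smoothed dataset and all $\varepsilon,\eta\in(0,1)$, Alg. 1 can be run with $\operatorname{poly}(n,p,1/\sigma,1/\varepsilon,\log(1/\eta))$ operations so that, with probability at least $1-\eta$, Theorem 7 holds with $I(S)$, $\delta$ and $D(\pi)$ increased by $\varepsilon$ in its upper bounds. An operation is an arithmetic step, an elementary function evaluation or a random draw.*

**Proof.** Let $z$ be a uniformly chosen whitened data point. Its covariance is the identity, so $|z|^2\le n$. With $\tau=(1+\sigma^2)^{-1/2}$, we have $y=\tau z+\sqrt{1-\tau^2}\,g'$ for an independent standard Gaussian $g'$. For either $\mathcal F=\sigma(y^t_L)$ or $\mathcal F=\sigma(y^t_L,y_{L^\perp})$, conditioning first on $z$ gives
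$$\mathbb E[g_L\mid\mathcal F]=\frac{\sqrt t\,\big(y_L^t-\tau\,\mathbb E[z_L\mid\mathcal F]\big)}{1-\tau^2+t}.$$
Put $d=\mathbb E[z_L\mid y_L^t,y_{L^\perp}]-\mathbb E[z_L\mid y_L^t]$, and draw $t>0$ with density $(1-\tau^2)/(1-\tau^2+t)^2$. The Pythagorean identity for nested conditional expectations gives
$$M(L)=\frac1{2\sigma^2}\,\mathbb E[dd^T].$$

Both conditional means in $d$ are averages of the $n$ points with explicit Gaussian weights. Hence every share and every score is the mean of a variable in $[0,2n/\sigma^2]$ that can be sampled in polynomial time. By Hoeffding's inequality, polynomially many fresh draws estimate all the requested values within $\varepsilon/4$, with probability at least $1-\eta$.

Use the threshold $\delta+\varepsilon/4$ in Step 3. Every variable added on the way to $R_i$ then has true share above $\delta$, and the true shares at $R_i$ are at most $\delta+\varepsilon/2$. Each maximum or minimum in Steps 1, 2 and 4 is attained within $\varepsilon/2$. The proof of Theorem 7 now gives the stated bounds. ∎

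### 4.2. A dimension-free factor for log-concave laws

For a regular nonparametric class, the score is within a dimension-free factor of an exactly submodular function.

**Proposition 9.** *Suppose that $y=y_0+\sigma g$, where $y_0$ is independent of $g$ and has a density $e^{-\Phi}$ with $\nabla^2\Phi\succeq\omega^{-1}\mathrm{Id}$. Then there is a submodular function $F$ with*
$$F(S)\le I(S)\le\kappa^2(1+\omega/\sigma^2)\,F(S)\qquad\text{for all }S.$$

**Proof.** For $t\ge\sigma^2$, let $y'=y_0+\sqrt t\,g$ and $x'=\Sigma^{1/2}y'$. Let $\psi$ be the gradient of the log-density of $y'$, evaluated at $y'$. The corresponding gradient for $y'_L$ is $\mathbb E[\psi_L\mid y'_L]$. Hence (2) gives
$$I(S)=\frac12\int_{\sigma^2}^\infty\{A_t(S)+A_t^*(\bar S)\}\,dt,\qquad A_t(S)=\mathbb E\big|\psi_{L_S}-\mathbb E[\psi_{L_S}\mid x'_S]\big|^2,$$
where $A_t^*$ is the same quantity for the mirror. Put $f_i=\langle u_i,\psi\rangle$. As in Lemma 5, the sum $\Lambda^{-1}\sum_{i\in S}\mathbb E\operatorname{Var}(f_i\mid x'_S)$ lies between $A_t(S)/\kappa$ and $A_t(S)$.

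Write $x'=\xi+\sqrt{t\lambda}\,\zeta$, with $\zeta$ standard Gaussian and independent of $\xi$. Strong log-concavity is preserved by Gaussian convolution, so the potential of $\xi$ has Hessian at least $c^{-1}\mathrm{Id}$, where $c=\Lambda(\omega+t)-t\lambda$. This remains true given $x'_S$, and it implies a Poincaré inequality with constant $c$ [2].

Let $B_i(S)=\mathbb E\operatorname{Var}(f_i\mid\xi,\zeta_S)$. The mean of $f_i$ over $\zeta_{\bar S}$ is a function of $(x'_S,\xi_{\bar S})$. By Gaussian integration by parts and Bessel's inequality, its gradient in $\xi_{\bar S}$ has mean square at most $B_i(S)/(t\lambda)$. The law of total variance and the Poincaré inequality give
$$B_i(S)\le\mathbb E\operatorname{Var}(f_i\mid x'_S)\le\Big(1+\frac c{t\lambda}\Big)B_i(S)=\kappa\Big(1+\frac\omega t\Big)B_i(S).$$

The coordinates of $\zeta$ are independent. The Hoeffding decomposition therefore gives $B_i(S)=\sum_Tw_T\mathbf 1\{T\not\subseteq S\}$ with weights $w_T\ge0$. Each function
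$$\mathbf 1\{i\in S,\ T\not\subseteq S\}=\mathbf 1\{i\in S\}-\mathbf 1\{T\cup\{i\}\subseteq S\}$$
is submodular, so $\Lambda^{-1}\sum_{i\in S}B_i(S)$ is submodular. Substitute this sum for $A_t(S)$ in the integral, and do the same for the mirror. The result is the required $F$. ∎

Given values of $F$, submodular minimization [7] then approximates the best split within this factor. Unlike Theorem 8, this is a statement about an evaluation oracle.

## 5. Worst-case datasets

### 5.1. A family of datasets

For a large bandwidth, the scores are governed by third moments. Let $z$ and $\tau$ be as in the proof of Theorem 8, and put $Q(L)=\|\mathbb E\,z_L^{\otimes3}\|^2$.

**Lemma 10.** *If $\tau^2n\le1/8$, then for all orthogonal subspaces $L,L'$,*
$$MI(y_L;y_{L'})=\frac{\tau^6}{12}\{Q(L\oplus L')-Q(L)-Q(L')\}+O(\tau^8n^4),$$
*with an absolute implied constant.*

**Proof.** Let $H_\nu$ be the orthonormal Hermite polynomials on $L$. By Mehler's formula, the density of $y_L$ relative to the standard Gaussian is $1+f$, where
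$$f=\sum_{d\geq 1}\tau^df_d,\qquad f_d=\sum_{|\nu|=d}\mathbb E[H_\nu(z_L)]\,H_\nu .$$
Here $f_1=f_2=0$ and $\|f_3\|_2^2=Q(L)/6$. Mehler's formula also gives
$$\sum_\nu n^{-|\nu|}H_\nu(z_L)^2=(1-n^{-2})^{-\dim L/2}\,e^{|z_L|^2/(n+1)}\le4,$$
so $\|f_d\|_2^2\le4n^d$. Gaussian hypercontractivity gives $\|f_d\|_3\le2^{d/2}\|f_d\|_2$. Consequently,
$$\|f\|_2^2=\tau^6Q(L)/6+O(\tau^8n^4),\qquad\|f\|_3^3=O(\tau^8n^4).$$
Since $(1+f)\log(1+f)=f+f^2/2+O(|f|^3)$ for $f\ge-1$, the divergence of $y_L$ from the standard Gaussian is $\tau^6Q(L)/12+O(\tau^8n^4)$. The mutual information is this divergence for $L\oplus L'$ minus those for $L$ and $L'$. ∎

**Sharpness of Theorem 3.** Let $z_1,z_2$ be independent random signs, and let $z_3=\pm\sqrt{1+z_1}$ with a third independent sign. The only nonzero third moment is $\mathbb Ez_1z_3^2=1$. Smooth this eight-point dataset, and put
$$x_{1},x_2=\sqrt{\tfrac{1+\rho}2}\,y_2\pm\sqrt{\tfrac{1-\rho}2}\,y_1,\qquad x_3=y_3 .$$
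The correlation of $x_1$ and $x_2$ is $\rho$. The brace in Lemma 10 equals $3(1-\rho)/2$ for $\{1\}$ and for $\{2\}$, and it equals $3$ for $\{1,2\}$. Hence $\{I(\{1\})+I(\{2\})\}/I(\{1,2\})\to1-\rho$ as $\sigma\to\infty$.

We next build datasets with prescribed scores. A recursive call of GroupLiNGAM is described by sets $R\subset U$: the variables in $R$ have been regressed out, and those outside $U$ have been discarded. The call gives a set $S$ with $R\subsetneq S\subsetneq U$ the score
$$I(R,S,U)=MI(y_{L_S\ominus L_R};\,y_{L_U\ominus L_S}).$$

Divide the indices into *plain* and *skewed* ones. Let the vectors $u_i$ of the plain indices be a basis of a subspace $\Gamma\subset\mathbb R^p$. Let the vectors $u_k$ of the skewed indices be an orthonormal basis of $\Gamma^\perp$. For each skewed $k$, choose vectors $\alpha_k,\beta_k\in\Gamma$. With $P_S$ the projection on $\operatorname{span}\{u_i:i\in S\}$, define the *cost*
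$$C(R,S,U)=\sum_{\text{skewed }k\in U\setminus S}|(P_S-P_R)\alpha_k|^2+\sum_{\text{skewed }k\in S\setminus R}|(P_U-P_S)\beta_k|^2.\tag{5}$$

**Lemma 11.** *For every $\varepsilon>0$ there are a smoothed dataset with $n\le6p$ and a number $\gamma>0$ such that*
$$|I(R,S,U)/\gamma-C(R,S,U)|\le\varepsilon\qquad\text{for all }R\subset S\subset U.$$
*Its condition number is within $\varepsilon$ of that of the Gram matrix of the $u_i$. The numbers $\sigma$ and $1/\gamma$ are polynomially bounded in $p$, $1/\varepsilon$, the lengths of the $\alpha_k,\beta_k$, and the norms of the Gram matrix and its inverse.*

**Proof.** For each skewed $k$, take the three points $2u_k,-u_k,-u_k$. For each vector $e$ of an orthonormal basis of $\Gamma$, take three copies of $e$ and three of $-e$. After multiplication by $\sqrt{n/6}$, these points $z$ have mean zero, identity covariance and third moment $\sqrt{n/6}\sum_ku_k^{\otimes3}$. The observed coordinates are $\langle\tilde u_i,z\rangle$, where, for a small $\theta>0$,
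$$\tilde u_i=u_i+\theta\sum_k\langle\alpha_k,u_i\rangle u_k\quad(i\text{ plain}),\qquad\tilde u_k=u_k+\theta\beta_k\quad(k\text{ skewed}).$$

All implied constants below are polynomial in the listed quantities. The Gram matrix changes by $O(\theta)$, and the new projections satisfy $\tilde P_S=P_S+O(\theta)$. Let $\Pi=\tilde P_S-\tilde P_R$ and $\Pi'=\tilde P_U-\tilde P_S$, with entries $\Pi_{kl}=\langle u_k,\Pi u_l\rangle$ for skewed $k,l$. The brace in Lemma 10 is
$$\frac n6\sum_{k,l}\big\{(\Pi_{kl}+\Pi'_{kl})^3-\Pi_{kl}^3-\Pi_{kl}'^3\big\}.$$
The terms with $k\ne l$ are $O(\theta^3)$, as are those with $k=l\notin U\setminus R$. The remaining terms equal $3\Pi_{kk}\Pi'_{kk}(\Pi_{kk}+\Pi'_{kk})$.

If $k\in U\setminus S$, then $u_k-\theta\alpha_k$ has inner product $O(\theta^2)$ with each $\tilde u_i$, $i\in S$. Hence $\Pi u_k=\theta(P_S-P_R)\alpha_k+O(\theta^2)$, while $\Pi'_{kk}=1+O(\theta)$.

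If $k\in S\setminus R$, then $\Pi'\tilde u_k=0$. Hence $\Pi'u_k=-\theta(P_U-P_S)\beta_k+O(\theta^2)$, while $\Pi_{kk}=1+O(\theta)$.

The sum is therefore $3\theta^2C(R,S,U)+O(\theta^3)$. Put $\gamma=n\tau^6\theta^2/24$, and choose first $\theta$ and then $\tau$ inverse-polynomially small. ∎

### 5.2. Accumulation of errors

By *recursive search* we mean the algorithm of [11] with exact scores and threshold $+\infty$. A call $(R,U)$ chooses the $S$ that minimizes $I(R,S,U)$, and continues with $(R,S)$ and $(S,U)$. *One-at-a-time search* is the same procedure restricted to $|S\setminus R|=1$. It is the DirectLiNGAM strategy with the same score.

**Theorem 12.** *For every $q\ge1$ there is a smoothed dataset with $p=4q+2$ and $\kappa<14$ on which both searches return an order with misfit at least $2^{q-1}\min_\pi D(\pi)$. On its mirror, the misfit of recursive search is at least $2^{q-1}$ times that of one-at-a-time search.*

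**Proof.** We use the same letter for a plain index and its vector. Let $\Gamma$ be the orthogonal sum of a line, spanned by a unit vector $s_0$, and $q$ planes. Plane $l$ is spanned by unit vectors $s_l,j_l$ at an angle of $30^\circ$. Let $s_l^\perp,j_l^\perp$ be unit vectors of that plane orthogonal to $s_l,j_l$, respectively. The Gram matrix has condition number $7+4\sqrt3<14$.

Put $H^2=2^{q+2}$. The skewed indices and their vectors are as follows, with $j_{q+1}=0$.

| index | $\alpha$ | $\beta$ |
|---|---|---|
| $c_l\ (0\le l<q)$ | $Hj_{l+1}^\perp$ | $Hs_l$ |
| $k_0$ | $s_0$ | $H(s_q+j_1)$ |
| $k_l\ (1\le l\le q)$ | $2^{l/2}s_l^\perp$ | $H(s_q+j_{l+1})$ |

Apply Lemma 11 with a sufficiently small $\varepsilon\le1/(8p)$. By (1) and (5), the misfit of an order, divided by $\gamma$, is within $1/8$ of
$$\sum_{\text{skewed }k}\big\{|P_{\mathrm{pre}(k)}\alpha_k|^2+|(\mathrm{Id}-P_{\mathrm{pre}(k)})\beta_k|^2\big\},\tag{6}$$
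where $\mathrm{pre}(k)$ is the set of predecessors of $k$. For the order
$$\pi_0=(s_0,c_0,s_1,c_1,\dots,s_q,\ k_q,j_q,k_{q-1},j_{q-1},\dots,k_1,j_1,k_0),$$
the sum (6) equals $1$. If $j_q$ precedes $k_q$, the term of $k_q$ is at least $2^q$. This comes from $\alpha$ when $s_q$ also precedes $k_q$, and from $\beta$ otherwise. So it suffices to show that both searches put $j_q$ before $k_q$.

Let $N_m$ consist of all $s_l,c_l,k_l$ with $l\ge m$. Say that a call $(R,U)$ is in *state $m$* if $U\setminus R$ contains $N_m$ and all $j_l$ with $l>m$, and if $j_m\in R$ when $m\ge1$. The first call is in state $0$.

In a state $m<q$, the choice $S=R\cup\{j_{m+1}\}$ has cost $2^{m+1}/4=\frac12 2^m$. By (5), a set $S$ has cost at least $\frac342^m$ if it violates any of the following implications about membership in $S$, where $m\le l<q$:
$$c_l\Rightarrow s_l,\qquad s_{l+1}\Rightarrow c_l,\qquad k_l\Rightarrow s_q\text{ and }j_{l+1},\qquad k_q\Rightarrow s_q,$$
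$$s_m\Rightarrow k_m,\qquad s_{l+1}\text{ and }j_{l+1}\Rightarrow k_{l+1}.$$
Indeed, a violation in the first line costs at least $H^2/4=2^q$. A violation of $s_m\Rightarrow k_m$ costs at least $1$ if $m=0$. For $m\geq1$ it costs at least $\frac342^m$, because $j_m$ has been regressed out. A violation of the last implication costs at least $2^{l+1}$.

The chosen $S$ therefore obeys all these implications. If it meets $N_m$, they force it to contain $s_m$, then $k_m$, and then all of $N_m$ and all $j_l$ with $l>m$. In this case the call $(R,S)$ is in state $m$. Otherwise $(S,U)$ is in state $m'$, where $m'$ is the largest of $m$ and the indices $l$ with $j_l\in S$. The working set shrinks at every step, so state $q$ is eventually reached. Then $j_q$ precedes $k_q$. Since $(2^q-\frac18)/(1+\frac18)\ge2^{q-1}$, the first claim follows.

On the mirror, $I^*(R,S,U)=I(\bar U,\bar S,\bar R)$. Recursive search thus returns the reverse of an order that it could return on the original data, with the same misfit. One-at-a-time search becomes the rule that removes from $U$, and places last, the $i$ minimizing $I(\emptyset,U\setminus\{i\},U)$.

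Let $U$ be an initial segment of $\pi_0$. By (5), removing its last element costs at most $1$. Removing any other element costs at least $2$, because its successor in $\pi_0$ remains. The rule therefore returns the reverse of $\pi_0$, and the second claim follows. ∎

### 5.3. Hardness of the search

**Theorem 13.** *There is a constant $c>0$ such that, for every sufficiently large fixed $\kappa_0$, the following problem is NP-hard. Given rational data with $\kappa\le\kappa_0$ and a bandwidth, find a nonempty proper subset whose score is within a factor $c\sqrt{\kappa_0}$ of the minimum.*

**Proof.** A two-coloring *splits* a tuple if it gives it both colors. Håstad [9] proved that, for every $\epsilon>0$, it is NP-hard to distinguish families of 4-sets that can all be split from families of which at most a fraction $7/8+\epsilon$ can be split.

Replace each 4-set $\{w_1,\dots,w_4\}$ by the triples $(w_1,w_2,w)$, $(w,w',w')$ and $(w',w_3,w_4)$, with new elements $w,w'$. A coloring extends to split all three exactly when it splits the 4-set. So, for $m$ triples, it is NP-hard to decide whether all can be split or every coloring leaves at least $m/25$ unsplit. We may assume that every element occurs in some triple.

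Fix a small rational $\eta>0$. Give each triple its own copy of $\mathbb R^3$ in $\Gamma$, with one plain vector
$$u_r=(1,\ \eta r,\ \eta^2r^2),\qquad r=1,2,3,$$
for each position. The full Gram matrix has condition number $O(\eta^{-4})$. Let $e=(1,0,0)$ and $e'=(0,0,1)$, and let $P$ project on the span of some of the three vectors. Then $|(\mathrm{Id}-P)e|^2+|Pe'|^2$ equals $1$ if none or all of them are chosen. Otherwise it is $O(\eta^2)$, because each $u_r$ is within $O(\eta)$ of $e$, and any two span a plane within angle $O(\eta)$ of $e'^\perp$.

Let $v_i$ be the basis of $\Gamma$ dual to the plain vectors. Create a skewed index $k$ for each element, with
$$\alpha_k=H\sum_iv_i,\qquad\beta_k=H\sum_iu_i,$$
where $i$ runs over the positions at which $k$ occurs. Add two skewed indices $f$ and $\ell$ with
$$\alpha_f=H\sum_{\text{plain }i}v_i,\quad\beta_f=\sum_{\text{triples}}e,\qquad\alpha_\ell=\sum_{\text{triples}}e',\quad\beta_\ell=H\sum_{\text{plain }i}u_i .$$
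Take an integer $H\ge\sqrt m\,\max_i\max(|u_i|,|v_i|)$.

For $i\in S$ we have $|P_S\alpha|\ge|\langle\alpha,u_i\rangle|/|u_i|$. For $i\notin S$ we have $|(\mathrm{Id}-P_S)\beta|\ge|\langle\beta,v_i\rangle|/|v_i|$. Hence $C(\emptyset,S,V)\ge m$ unless three conditions hold:

* each element is on the same side of $S$ as all its positions;
* $S$ contains $f$ if it contains any position;
* $S$ contains all positions if it contains $\ell$.

A nonempty proper set with these properties contains $f$ and omits $\ell$. Such sets correspond exactly to the two-colorings, and their cost is the number of unsplit triples plus a nonnegative term of order $\eta^2m$. The minimum cost is thus $O(\eta^2m)$ in the first case and at least $m/25$ in the second.

Apply Lemma 11 with $\varepsilon=\eta^2$. Its data are rational, of polynomial size, once the irrelevant factor $\sqrt{n/6}$ is omitted. A set whose score is within a factor $c'\eta^{-2}$ of the minimum, for a small absolute $c'$, has cost below $m/25$ exactly in the first case. Choosing $\eta$ of order $\kappa_0^{-1/4}$ finishes the proof. ∎

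The gap in this reduction is inverse-polynomial, so the hardness persists under the additive error allowed in Theorem 8.

## 6. Conclusions

We showed that the GroupLiNGAM score is submodular up to a sharp factor and has monotone shares, whether or not a causal model holds. This supplies the discrete structure sought in [11]. It replaces the exhaustive search by a polynomial one, and it reduces the worst-case loss in fit from exponential to polynomial in the number of variables.

Three limitations remain. First, our factors grow with $p$. Theorem 13 shows that a power of $\kappa$ is necessary, and Proposition 9 removes $p$ for one class of laws, but we do not know whether the best split can be approximated within a function of $\kappa$ alone in general. Second, the misfit uses least-squares coefficients, as in [11], and we do not compare with models fitted in other ways. Third, Theorem 8 concerns the optimization of the estimated score. The kernel estimate itself needs many samples in high dimensions, and we make no claim about sample complexity.
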